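# Agnostic Subspace Segmentation by Sparsest Rank Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank representation (LRR) is block-diagonal when the data come from independent subspaces. We prove a counterpart that holds for every rational data matrix. The *defect* of a segmentation measures, in dimensions, how far its clusters are from independent. Given a budget e, we compute in randomized polynomial time one segmentation of defect at most e whose error rate is at most $n^{o(1)}k/e$ against every ground truth of defect k simultaneously. The main tool is an $n^{o(1)}$-approximation for sparsest cut with arbitrary demands, where the cost of a cut is the rank of its off-diagonal blocks. For integer matrices with polynomially bounded entries the ratio is $O(\log^3 n)$, which yields a polynomial-time $O(\log^3 n)$-approximation for the $\mathbb Q$-rank-width of graphs. For data with polylogarithmically many bits per entry, a linear number of samples in general position tolerates an inverse polylogarithmic fraction of arbitrary outliers.

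## 1. Introduction

Subspace segmentation asks for a partition of data vectors into clusters that span low-dimensional subspaces. Liu, Lin & Yu (2010) proposed to minimize $\|Z\|_*$ subject to $X=XZ$, and proved that a block-diagonal minimizer exists when the subspaces are independent. The minimizer is in fact unique (Liu et al., 2013). It is the orthogonal projector onto the row space of X, the shape interaction matrix of Costeira & Kanade (1998).

Exact independence is fragile: one outlier, or one direction shared by two subspaces, can destroy the zero pattern of Z. Liu, Lin and Yu relied on an error term and on spectral clustering to cope with this, and left the conditions for success open. However, such a change barely affects the *ranks* of the off-diagonal blocks. This suggests cutting Z by rank. The difficulty is that rank is not a sum of pairwise affinities, so graph partitioning algorithms do not apply.

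**Previous Work.** Related guarantees fall into three groups: convex programs, general-position methods, and submodular partitioning.

Liu, Xu & Yan (2012) prove that robust LRR recovers the row space of clean data of rank r. They allow an outlier fraction $O(1/r)$, under incoherence and conditioning assumptions, provided that the clean row space lies in the observed one. Soltanolkotabi & Candès (2012) analyze sparse subspace clustering under angle and sampling conditions, with random outliers.

Hardt & Moitra (2013) recover a d-dimensional subspace of $\mathbb R^D$ that holds more than a $d/D$ fraction of the points, when inliers and outliers are in general position. Bhaskara et al. (2019) go below this fraction for randomly perturbed data, using at least quadratically many samples.

Off-diagonal rank is a submodular function of the cut. Svitkina & Fleischer (2011) approximate submodular sparsest cut within $O(\sqrt{n/\log n})$, and show that this is optimal given only a value oracle. We know of no better published polynomial-time ratio for rank. Better ratios are known for graphs (Linial et al., 1995) and for polymatroidal hypergraph cuts (Chen et al., 2023). Algorithms that find near-optimal hierarchical decompositions by rank take time exponential in the width (Oum & Seymour, 2006; Oum et al., 2014; Korhonen & Oum, 2026).

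**Our Contributions.** We show how to generate graphs whose cuts are all bounded in terms of the corresponding ranks. These graphs supply the constraints of a metric relaxation. The results are as follows.

- We compute a single segmentation that is accurate against every nearly independent ground truth, with any number of clusters (Theorem 3.1).
- We approximate sparsest rank cut with arbitrary demands within $2^{O(\sqrt{\log n})}$, and within $O(\log^3 n)$ for small integer entries (Theorem 3.2).
- We derive guarantees for corrupted data, for multiway segmentation under constraints, and for $\mathbb Q$-rank-width (Section 4).

Several ingredients are borrowed. Metric rounding is due to Bourgain (1985) and Linial et al. (1995), and answering a candidate cut with a graph follows Khandekar et al. (2009). We also use the rank profile matrix (Dumas et al., 2017), isotropic scaling (Barthe, 1998; Forster, 2002; Garg et al., 2018), recursive cutting (Kannan et al., 2004), and an argument of Razborov (1992).

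## 2. Problem Formulation

For an $n\times n$ matrix M and $S\subseteq[n]$, define
$$\rho(S)=\tfrac12\big(\operatorname{rank}M[S,\bar S]+\operatorname{rank}M[\bar S,S]\big).$$
This function is nonnegative, symmetric and submodular. For submodularity, note that $\operatorname{rank}M[S,\bar S]+|\bar S|$ is the rank of the unit vectors and the columns of M indexed by $\bar S$.

When M is the LRR matrix Z of $X=[x_1,\dots,x_n]$, we have
$$\rho(S)=\operatorname{rank}X_S+\operatorname{rank}X_{\bar S}-\operatorname{rank}X=\dim(\operatorname{span}X_S\cap\operatorname{span}X_{\bar S}).\tag{1}$$
Indeed, $Z[S,\bar S]Z[S,\bar S]^T=Z[S,S]-Z[S,S]^2$, so $\rho(S)$ counts the eigenvalues of $Z[S,S]$ in $(0,1)$. There are $\operatorname{rank}X_S$ nonzero eigenvalues, of which $\operatorname{rank}X-\operatorname{rank}X_{\bar S}$ equal one. The same identity gives
$$\|Z[S,\bar S]\|_F^2\le\rho(S)/4.\tag{2}$$

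A *segmentation* $\mathcal P$ is a partition of $[n]$. Its *defect* is
$$\delta(\mathcal P)=\max\{\rho(S): S\text{ is a union of clusters of }\mathcal P\}.$$
By (1), the defect for $M=Z$ is zero exactly when the clusters span independent subspaces. It is at most k if they become independent modulo a k-dimensional subspace. An additional point raises it by at most one, and a rank-k perturbation of X raises it by at most 3k.

The error of a segmentation $\mathcal U$ against a ground truth $\mathcal P$ is
$$\operatorname{err}(\mathcal U,\mathcal P)=\sum_{U\in\mathcal U}\Big(|U|-\max_{P\in\mathcal P}|U\cap P|\Big).$$
Thus $1-\operatorname{err}/n$ is the segmentation accuracy used by Liu, Lin & Yu (2010). A bound on $\delta(\mathcal U)$ limits over-segmentation.

**Problem 2.1** *Given M and a budget $e>0$, find a segmentation of defect at most e that has small error against every segmentation of small defect.*

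We treat three kinds of input, each with its own function f.

**Case A.** M is any rational matrix, and $f(k)=2^{C\sqrt{\log n}}\,k$.

**Case B.** M is the LRR matrix of an integer data matrix of rank r with entries in $[-\Delta,\Delta]$, and $f(k)=\sqrt{kr\log(n\Delta)}$.

**Case C.** M is an integer matrix with entries in $[-\Delta,\Delta]$, and $f(k)=k\log(n\Delta)$.

Throughout, $n\ge2$, $\Delta\ge1$, log is to base 2, and $C,c>0$ are absolute constants that may change from line to line. "Efficiently" means by a randomized algorithm that fails with probability at most $\zeta$ and runs in time polynomial in the input length and $\log(1/\zeta)$.

## 3. Subspace Segmentation via Rank Cuts

### 3.1. The Main Results

**Theorem 3.1** *In each case, given $e>0$, one can efficiently compute a segmentation $\mathcal U$ with $\delta(\mathcal U)\le e$ such that, simultaneously for all segmentations $\mathcal P$,*
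$$\frac{\operatorname{err}(\mathcal U,\mathcal P)}{n}\le C\log^3 n\cdot\frac{f(\delta(\mathcal P))}{e}.$$

The proof rests on the following theorem. Given rational demands $w_{ij}\ge0$ on unordered pairs, not all zero, let $w(S)$ be the total demand of the pairs that S separates.

**Theorem 3.2** *In each case, one can efficiently find S with $w(S)>0$ and*
$$\frac{\rho(S)}{w(S)}\le C\log^2 n\cdot\min_{S^*:\,w(S^*)>0}\frac{f(\rho(S^*))}{w(S^*)}.$$

Suppose that the indices are placed on a line and that the threshold cuts have large rank. Section 3.2 finds a nonsingular submatrix whose rows are far from its columns. Section 3.3 turns it into affinities between rows and columns that no low-rank cut can separate often. Together they produce a valid inequality that the placement violates.

### 3.2. From an Ordering to a Nonsingular Submatrix

**Lemma 3.1** *Let $\phi\in\mathbb Q^n$ and $S_t=\{i:\phi_i\le t\}$, and suppose that $\Lambda=\int\rho(S_t)\,dt>0$. One can find in polynomial time a nonsingular submatrix $M[A,B]$, of some order p, such that*
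$$p\cdot\min_{i\in A,\,j\in B}|\phi_i-\phi_j|\ge c\Lambda/\log n.$$

**Proof.** Sort the indices so that $\phi_1\le\dots\le\phi_n$. After transposing M if necessary, $\int\operatorname{rank}M[S_t,\bar S_t]\,dt\ge\Lambda$.

*Pivots.* The *corner* at $(i,j)$ is the submatrix with rows $1,\dots,i$ and columns $j,\dots,n$. Call $(i,j)$ *exposed* if it is the only nonzero entry of its corner. Every nonzero matrix has an exposed entry. Eliminate it by
$$M\leftarrow M-M[:,j]\,M[i,:]/M_{ij}.$$
This clears row i and column j. It lowers by one the rank of every corner containing $(i,j)$, and leaves all other corners unchanged.

Repeating until nothing remains gives a set $\Pi$ of *pivots*, in distinct rows and columns. The rank of each corner of the original matrix is the number of pivots in it. By inclusion–exclusion, this determines $\Pi$ regardless of the elimination order.

Call $\Pi'\subseteq\Pi$ *closed* if it contains every pivot in the corner of each of its members. A pivot whose corner contains no other remaining pivot is exposed, by the rank formula. So a closed set can be eliminated first. Hence the rows and columns of a closed set form a nonsingular submatrix of the original M.

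*Choosing a scale.* Give the pivot $(i,j)$ the length $\ell=\max(\phi_j-\phi_i,0)$. The rank formula gives $\sum\ell\ge\Lambda$. Choose $s>0$ to maximize $\mu=s\cdot\#\{\ell\ge s\}$. The q-th largest length is at most $\mu/q$, so $\mu\ge c\Lambda/\log n$.

For $L\ge s$, put $F(L)=\sum_{\ell\ge s}\min(\ell,L)$ and $g(L)=\#\{\ell>L\}$. Then $F(s)=\mu$ and $F(2L)-F(L)\le Lg(L)\le\mu$, so $F(2^as)\le(1+a)\mu$. If
$$Lg(L)\le F(L)/20\tag{3}$$
fails at some $L\ge2s$, then $F(L)-F(L/2)\ge Lg(L)/2>F(L)/40$. Failure at $2s,4s,\dots,2^as$ therefore implies $(40/39)^a\le1+a$. So (3) holds at some $L=2^as$ with a bounded by an absolute constant. Fix this L.

*Separating rows from columns.* Take the grid $u+3L\mathbb Z$, with u uniform in $[0,3L)$. A pivot is *caught* if $[\phi_i,\phi_j]$ contains $[t-s/4,t+s/4]$ for some grid point t. It is *long* if $\ell>L$. The pivots that are caught or long form a closed set.

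Let $\Pi''$ consist of the caught pivots that are not long. A pivot with $s\le\ell\le L$ is caught with probability $(\ell-s/2)/(3L)\ge\ell/(6L)$. By (3), some u gives $|\Pi''|\ge19F(L)/(120L)$, and we can find it by checking $O(n)$ breakpoints.

Delete the rows and columns of the long pivots from the nonsingular submatrix of this closed set. The remaining matrix has rank at least
$$|\Pi''|+g(L)-2g(L)\ge\frac{13F(L)}{120L}\ge\frac{\mu}{10L}.$$
Its rows have $\phi$-values in the intervals $[t-L,t-s/4]$ and its columns in the intervals $[t+s/4,t+L]$, as t ranges over the grid. Every row is thus at distance at least $s/2$ from every column. A largest nonsingular submatrix satisfies $ps/2\ge\mu s/(20L)\ge c\mu$. ■

### 3.3. From a Nonsingular Submatrix to Affinities

Let N be a nonsingular rational $p\times p$ matrix. A *cut* assigns each row and each column to side 1 or side 2, giving row sets $A_1,A_2$ and column sets $B_1,B_2$. Its rank is
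$$\kappa=\operatorname{rank}N[A_1,B_2]+\operatorname{rank}N[A_2,B_1].$$

Represent row i by the i-th unit vector and column j by the j-th column of N. These vectors form two bases of $\mathbb R^p$. If side a spans $d_a$ dimensions, then $d_1=|A_1|+\operatorname{rank}N[A_2,B_1]$, and similarly for $d_2$. Hence
$$d_1+d_2=p+\kappa.\tag{4}$$

We seek a probability distribution G on row–column pairs that every low-rank cut is unlikely to separate. When the determinant is not too small, squared LRR coefficients suffice.

**Lemma 3.2** *If $\|N\|\le1$ and $|\det N|\ge2^{-h}$, one can compute in polynomial time a distribution G that every cut separates with probability at most $7(1+h/p)\kappa/p$.*

**Proof.** The row–column block of the LRR matrix of $[tI,N]$ is $K_t=t(t^2I+NN^T)^{-1}N$. By (1), (2) and (4), the squares of its entries over separated pairs sum to at most $\kappa/4$.

At least $p/2$ singular values of N lie in $[2^{-2h/p},1]$. So for some power of two t, at least $p/(4+4h/p)$ of them lie in $[t,2t]$. Each gives a singular value of $K_t$ that is at least $2/5$. Thus $\|K_t\|_F^2\ge p/(25(1+h/p))$. Try the polynomially many relevant powers of two, keep the best, and set $G_{ij}=(K_t)_{ij}^2/\|K_t\|_F^2$. ■

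The next lemma removes the dependence on the determinant.

**Lemma 3.3** *For every nonsingular rational N, one can efficiently compute a distribution G that every cut separates with probability at most $2^{O(\sqrt{\log p})}(\kappa+1)/p$.*

Its proof uses the following standard scaling fact, which we prove in the appendix.

**Lemma 3.4** *Suppose that m bases of $\mathbb Q^p$ are each partitioned into blocks. One can compute in polynomial time an invertible linear map after which the orthogonal projectors $P_b$ onto the spans of the blocks satisfy*
$$\|H-I\|_F\le\tfrac12,\qquad H=\frac1m\sum_bP_b.$$

**Proof (of Lemma 3.3).** We build larger and larger groups of rows that lie mostly on one side of every low-rank cut.

Let $T=\lceil\sqrt{\log p}\,\rceil$. If $p<80\cdot32^T$, any G will do. Otherwise let q be the largest power of two not exceeding $p/(80\cdot32^T)$. For $0\le t\le T$, put
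$$s_t=\min(2^{tT},q),\qquad L_t=2\cdot16^t\,q/p\le2^{-T}/40.$$
Note that $s_T=q$.

*The invariant.* At stage t we hold m *samples*. Each is a list of q row indices, possibly with repetitions, divided into *groups* of length $s_t$. Given a cut, the side of a group is its majority side, and its *impurity* is the number of its entries on the other side. Let $\eta$ be the total impurity of all groups, divided by m. We maintain three properties:

1. On average, a sample contains at least $q/2$ distinct rows.
2. Each row occurs at most $mL_t$ times in total.
3. For every cut, $\eta\le(28^t-1)(\kappa+1)$.

At stage 0, draw all entries independently and uniformly. Then $\eta=0$, and the other two properties hold with high probability for polynomially large m.

*Scaling.* Turn each sample into a partitioned basis. Each group contributes one *row block*, consisting of its distinct rows that occur in no earlier group of the sample. Complete these rows to a basis with columns, each forming its own *column block*. A row block inherits the side and the impurity of its group, and a column block has impurity zero.

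Apply Lemma 3.4, and give each ordered pair of blocks the weight
$$W(b,b')=\operatorname{tr}(P_bP_{b'})/m^2.$$
Since $\frac12I\preceq H\preceq\frac32I$,
$$W(b,b')\le\frac{|b|}{m^2},\qquad\frac{|b'|}{2m}\le\sum_bW(b,b')\le\frac{3|b'|}{2m}.\tag{5}$$

Fix a cut. Let $Q_a$ be the orthogonal projector onto the transformed span of side a, and let $H_a$ be the part of H contributed by blocks of side a. The span of such a block b meets the range of $Q_a$ in dimension at least $|b|$ minus its impurity. Therefore $\sum_a\operatorname{tr}(Q_aH_a)\ge p-\eta$. Expanding $\|H_a-Q_a\|_F^2\ge0$ and using (4), we get
$$\operatorname{tr}H_1^2+\operatorname{tr}H_2^2\ge p-2\eta-\kappa.$$
Also $\operatorname{tr}H=p$, so $\operatorname{tr}H^2=p+\|H-I\|_F^2\le p+\frac14$. The total weight of pairs on different sides is thus
$$2\operatorname{tr}(H_1H_2)\le\kappa+2\eta+\tfrac14.\tag{6}$$

*One stage.* Let $t<T$. By property 1 and (5), the pairs $(b,b')$ in which $b'$ is a row block have total weight at least $q/4$. Divide them into two classes, according to whether b is a column block or a row block, and choose a class of weight at least $q/8$. Draw $(b,b')$ from this class in proportion to W, and draw a uniform entry i from the group of $b'$. By (5), (6) and $|b'|\le s_t$,
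$$\Pr[i\text{ is not on the side of }b]\le\frac8q\Big(\kappa+2\eta+\frac14+\frac32\eta\Big)=\frac{28\eta+8\kappa+2}{q}.\tag{7}$$

If b is a column block in the chosen class, output the law of $(i,b)$ and stop.

Otherwise, form a new group by drawing b once and then drawing $s_{t+1}$ entries i independently from their conditional law given b. A new sample consists of $q/s_{t+1}$ independent groups. We check the three properties in expectation.

- By (7), a new sample has expected total impurity at most $28\eta+8\kappa+2$.
- By (5) and property 2, an entry equals a given row with probability at most $12L_t/q$. So that row occurs at most $12L_t$ times per sample in expectation.
- Two entries of one group coincide with probability at most
$$\sum_b\max_i\Pr[b,i]\le\sum_b\frac8q\cdot\frac{|b|}{m^2}\cdot\frac{mL_t}{s_t}\le\frac{8L_t}{s_t},$$
where b ranges over row blocks. The expected number of coinciding pairs in a sample is then at most $4qL_ts_{t+1}/s_t+6qL_t\le q/4$. So a sample has at least $3q/4$ distinct rows in expectation.

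Each of the three counts lies in $[0,q]$. Draw m independent samples, with m polynomial in p and $\log(1/\zeta)$. Apply Hoeffding's inequality and a union bound over the p rows and the $4^p$ cuts. With high probability, properties 1 and 2 hold at stage $t+1$, and every cut has new impurity at most $28\eta+8\kappa+3$. This gives property 3.

*The last stage.* At stage T, each sample is a single group. Let I be its set of distinct rows, and let J be the set of columns left out of its basis, so that $|I|=|J|$.

Any basis chosen from the 2p vectors has between $p-d_{3-a}$ and $d_a$ members on side a. By (4), this interval has length $\kappa$. Compare the sample's basis with the basis of all columns. It follows that the number of members of J off the group's side is at most the group's impurity plus $\kappa$.

Choose a sample with probability proportional to $|J|$, and output a uniform entry of the sample together with a uniform member of J. By property 1, the cut separates this pair with probability at most $(4\eta+2\kappa)/q$.

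Whichever way the algorithm stops, property 3 bounds the separation probability by $28^{T+1}(\kappa+1)/q$. Since $q>p/(160\cdot32^T)$, the lemma follows. ■

**Corollary 3.1** *In each case, let $M[A,B]$ be nonsingular of order p, with $A\cap B=\emptyset$. One can efficiently compute a distribution G on $A\times B$ such that, for all S with $\rho(S)>0$,*
$$p\Pr_{(i,j)\sim G}[S\text{ separates }i,j]\le Cf(\rho(S)).$$

**Proof.** The set S induces a cut of $N=M[A,B]$ with $\kappa\le2\rho(S)$. In Case A, use Lemma 3.3 and $\rho(S)\ge\frac12$. In Case C, apply Lemma 3.2 to $N/(p\Delta)$ with $h=p\log(p\Delta)$.

In Case B, discard dependent rows of X, so that $Z=X^T(XX^T)^{-1}X$. Then $\|N\|\le1$, and
$$\det(XX^T)\det N=\pm\det\begin{pmatrix}XX^T&X_B\\X_A^T&0\end{pmatrix}$$
is a nonzero integer. By Hadamard's inequality, Lemma 3.2 applies with $h=r\log(n\Delta^2)\ge p$. The quantity to be bounded is at most $\min(p,14h\kappa/p)\le\sqrt{14h\kappa}$. ■

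### 3.4. Solving the Sparsest Cut Problem

We use two published facts.

*Line embeddings* (Bourgain, 1985; Linial et al., 1995). Given a semimetric d on $[n]$ and demands w, one can efficiently find $\phi$ with $|\phi_i-\phi_j|\le d_{ij}$ for all $i,j$, and
$$\sum w_{ij}|\phi_i-\phi_j|\ge\frac{c}{\log n}\sum w_{ij}d_{ij}.$$

*The ellipsoid method* (Grötschel et al., 1988). Suppose that every query is answered by a violated linear inequality whose encoding length has a fixed polynomial bound. Then, after polynomially many queries, the returned inequalities have no common solution.

Let $w_{\min}$ be the smallest positive demand. Let $\mathcal D$ be the polytope of semimetrics with $\sum w_{ij}d_{ij}=1$ and all $d_{ij}\le1/w_{\min}$.

> **Algorithm 1** Answering a Query of the Ellipsoid Method
>
> **Input:** query d, target $\tau$
> 1. If $d\notin\mathcal D$, return a violated constraint of $\mathcal D$.
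> 2. Compute a line embedding $\phi$ of d, and record its threshold sets.
> 3. Compute $A,B,p$ by Lemma 3.1, and G by Corollary 3.1.
> 4. If d violates $p\sum G_{ij}d_{ij}\le\tau$, return this inequality. Otherwise stop.

**Proof (of Theorem 3.2).** The sets with $\rho(S)=0$ are the unions of connected components of the undirected support graph of M. If a component has positive demand, output it. We may therefore assume that $w(S)>0$ implies $\rho(S)>0$. In particular, $\Lambda>0$ in step 3.

Let $S^*$ attain the minimum, and put $\tau^*=Cf(\rho(S^*))/w(S^*)$, with C from Corollary 3.1. Run the ellipsoid method for each of the polynomially many powers of two $\tau$ that could lie in $[\tau^*,2\tau^*)$. Output the recorded set of smallest ratio.

Consider the run with $\tau\in[\tau^*,2\tau^*)$. The cut semimetric of $S^*$, divided by $w(S^*)$, lies in $\mathcal D$. By Corollary 3.1, it satisfies every returned inequality. These inequalities have polynomial encoding length, because G depends only on a submatrix of M and on random bits. So the run must stop at step 4.

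At that moment, Lemma 3.1 gives
$$\frac{c}{\log n}\int\rho(S_t)\,dt\le p\min_{i\in A,\,j\in B}|\phi_i-\phi_j|\le p\sum G_{ij}d_{ij}\le\tau.$$
On the other hand, $\int w(S_t)\,dt=\sum w_{ij}|\phi_i-\phi_j|\ge c/\log n$. Some threshold set therefore has ratio at most $C\tau\log^2n$. ■

### 3.5. The Complete Segmentation Algorithm

For a segmentation $\mathcal U$, place demand $1/|U|$ on every pair inside each cluster U. Then
$$w_{\mathcal U}(S)=\sum_{U\in\mathcal U}\frac{|U\cap S|\,|U\setminus S|}{|U|}.$$

> **Algorithm 2** Subspace Segmentation by Rank Cuts
>
> **Input:** matrix M, budget e
> 1. Set $\mathcal U=\{[n]\}$ and $\theta=e/(n\lceil\log n\rceil)$.
> 2. If all clusters are singletons, return $\mathcal U$. Otherwise find S by Theorem 3.2 with demands $w_{\mathcal U}$.
> 3. If $\rho(S)>\theta w_{\mathcal U}(S)$, return $\mathcal U$. Otherwise split every cluster by S and go to step 2.

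A union of the final clusters can be an arbitrary Boolean function of the chosen cuts. The following lemma, essentially due to Razborov (1992) and proved in the appendix, controls all such unions.

**Lemma 3.5** *The common refinement of cuts $S_1,\dots,S_t$ has defect at most $4\sum_i\rho(S_i)$.*

**Proof (of Theorem 3.1).** There are fewer than n splitting rounds. Binary entropy at x is at least $4x(1-x)$, so splitting by S lowers $\sum_U|U|\log|U|$ by at least $4w_{\mathcal U}(S)$. The accepted cuts thus have total rank at most $\theta(n\log n)/4\le e/4$. Lemma 3.5 gives $\delta(\mathcal U)\le e$.

At termination, Theorem 3.2 shows that every set S satisfies
$$w_{\mathcal U}(S)\le C\log^2n\cdot f(\rho(S))/\theta.\tag{8}$$

Given $\mathcal P$, let S be a uniformly random union of its clusters. Inside U, at least $\frac12|U|(|U|-\max_P|U\cap P|)$ pairs lie in different clusters of $\mathcal P$, and S separates each with probability $\frac12$. Hence
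$$\mathbb E\,w_{\mathcal U}(S)\ge\operatorname{err}(\mathcal U,\mathcal P)/4.\tag{9}$$
Since $\rho(S)\le\delta(\mathcal P)$, the theorem follows from (8) and (9). ■

## 4. Applications

### 4.1. Corrupted Data

Let $M=Z$. Suppose that subspace $\mathcal S_i$ has dimension $d_i\ge1$ and contributes $n_i>d_i$ points, any $d_i$ of which are independent. All other points are arbitrary outliers. Put
$$k=\Big(\sum_id_i-\dim\sum_i\mathcal S_i\Big)+\#\text{outliers}.$$
Let $\gamma>0$ be a known lower bound on $\min_i\min(d_i,n_i-d_i)/n_i$.

**Corollary 4.1** *Let $0<\epsilon<1$. In Case A or B, suppose that $k+f(k)\le c\epsilon^2\gamma n/\log^3n$. Then one can efficiently compute a segmentation that agrees with the true one, under a one-to-one matching of clusters, on all but $\epsilon n$ points.*

**Proof.** Let $\mathcal P$ be the true segmentation, with the outliers as singletons. By (1), $\delta(\mathcal P)\le k$. Theorem 3.1 with $e=\epsilon\gamma n/16$ gives $\operatorname{err}(\mathcal U,\mathcal P)\le\epsilon n/2$.

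For the other direction, suppose that S contains $a_i$ points of cluster i. Deleting the outliers does not increase (1). The sum map from $\bigoplus_i\mathcal S_i$ has a kernel of some dimension $k'\le k$. So each of the first two ranks in (1) is at least its sum over clusters minus $k'$, while the third equals $\sum_id_i-k'$. Hence
$$\rho(S)+k\ge\sum_i\big(\min(a_i,d_i)+\min(n_i-a_i,d_i)-d_i\big)\ge\gamma\,w_{\mathcal P}(S).$$
Average over unions of clusters of $\mathcal U$, and use (9) with the roles exchanged. This gives $\operatorname{err}(\mathcal P,\mathcal U)\le4(e+k)/\gamma\le\epsilon n/2$.

Let every cluster of either segmentation choose the cluster of the other that it meets most. Mutual choices form a matching, which covers every point counted by neither error. ■

For example, take $n_i=2d_i$ and a fixed $\epsilon$. Case A allows $k=n^{1-o(1)}$, and Case B allows $k=\Omega\big(n/(\log^6n\,\log(n\Delta))\big)$. The number of subspaces and the angles between them are unrestricted. In this regime, the bound of Liu, Xu & Yan (2012), which concerns exact recovery, permits only $O(1)$ outliers.

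### 4.2. Data with Side Constraints

**Corollary 4.2** *Suppose that we are given a list of pairs and an integer $s\ge1$. Let k be the least defect of a segmentation that separates all listed pairs and has clusters of size at most s. In each case, one can efficiently find a segmentation that separates all listed pairs, has clusters of size at most 2s, and has defect at most $Cf(k)\log^4n$.*

**Proof.** Start from a single cluster and refine by cuts from Theorem 3.2, in two phases.

In the first phase, put unit demand on the $\Psi$ listed pairs not yet separated. Some union of optimal clusters separates at least half of them.

In the second phase, use the demands $w_{\mathcal U}$ only inside clusters larger than 2s, and let $\Psi=\sum|U|\log|U|$ over these clusters. If they hold q points, then $\Psi\le q\log n$. The proof of (9) gives a union of optimal clusters with demand at least $q/8$, and splitting by S lowers $\Psi$ by at least $4w(S)$.

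In either phase, a round that lowers $\Psi$ to $\Psi'$ therefore uses a cut with
$$\rho(S)\le Cf(k)\log^3n\cdot(\Psi-\Psi')/\Psi.$$
Since $1\le\Psi\le n^2$ before every round, the fractions sum to $O(\log n)$. Now apply Lemma 3.5. ■

### 4.3. Graph Data

Let M be the adjacency matrix of a graph. Consider rooted binary trees whose leaves are the vertices. The width of a tree is the largest value of $\rho$ on the leaf set of a subtree. The least width is the $\mathbb Q$-rank-width, which lies between rank-width and clique-width (Oum et al., 2014).

**Corollary 4.3** *Given a graph of $\mathbb Q$-rank-width k, one can efficiently find a tree of width $O(k\log^3n)$.*

**Proof.** We use the splitting argument of Oum & Seymour (2006). If $k=0$, any tree will do. Otherwise let $\alpha=O(\log^3n)$ be the ratio in Case C, and let v be the least integer above $9\alpha k/2$. As k is unknown, we try every value and keep the best tree.

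Starting from $[n]$, split each set U with $|U|\ge2$ while maintaining $\rho(U)\le v$. If $\rho(U)<v$, split off one vertex.

If $\rho(U)=v$, choose $Y\subseteq\bar U$ with $|Y|=\operatorname{rank}M[U,Y]=v$, and put unit demand on all pairs in Y. Some subtree of an optimal tree contains between $v/3$ and $2v/3$ members of Y. So Theorem 3.2 finds S with
$$\rho(S)\le\frac{9\alpha k}{2v^2}\,|Y\cap S|\,|Y\setminus S|<\min(|Y\cap S|,|Y\setminus S|).$$
Now $\rho(U\cup S)\ge\operatorname{rank}M[U,Y\setminus S]=|Y\setminus S|>\rho(S)$. Submodularity gives $\rho(U\cap S)<v$, and the same argument for $\bar S$ gives $\rho(U\setminus S)<v$. Neither part equals U, so we can split U into these two parts. ■

## 5. Conclusion and Future Work

The block-diagonal property of LRR has an algorithmic counterpart for arbitrary data: one efficiently computable segmentation of bounded defect approximately refines all nearly independent ones. The guarantees are theoretical, and the running times and constants are large. Three questions remain open here.

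- We do not know whether the ratio in Case A can be made polylogarithmic. The loss arises because impurity grows by a constant factor at each stage of Lemma 3.3.
- Our ranks are exact. They cover outliers, shared directions and low-rank perturbations, but not dense noise of full rank.
- Lemma 3.1 holds over every field, but the affinities use Euclidean geometry. In particular, Corollary 4.3 does not approximate binary rank-width.

## Appendix

**Proof (of Lemma 3.4).** Scale all vectors to be integral, and let $Y_b$ be the matrix of block b. For invertible $\Gamma$, define
$$\Phi(\Gamma)=\frac1m\sum_b\ln\det(Y_b^T\Gamma^T\Gamma Y_b)-2\ln|\det\Gamma|.$$
Fischer's inequality, applied to each integral basis, gives $\Phi\ge0$. Hadamard's inequality bounds $\Phi(I)$ by a polynomial in the input length.

Let $R=H-I$ for the current map, and suppose that $\|R\|_F>\frac12$. Since $H\succeq0$ and $\operatorname{tr}H=p$, we have $\|H\|\le p$ and $\|R\|_F\le p$. Obtain a symmetric matrix E by rounding the entries of $R/(8p)$ to the nearest multiples of $1/(32p^2)$. The rounding error has Frobenius norm at most $1/(64p)\le\|R\|_F/(32p)$. Thus
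$$\|E\|_F\le\frac{5\|R\|_F}{32p}\le\frac12,\qquad\operatorname{tr}(RE)\ge\frac{3\|R\|_F^2}{32p}.$$

Replace $\Gamma$ by $(I-E)\Gamma$. Because $\ln\det K\le\operatorname{tr}(K-I)$ for $K\succ0$, the log-determinant of block b increases by at most $\operatorname{tr}(P_b(E^2-2E))$. Also $-2\ln\det(I-E)\le2\operatorname{tr}E+2\operatorname{tr}E^2$. So $\Phi$ changes by at most
$$-2\operatorname{tr}(RE)+(p+2)\|E\|_F^2\le-\frac{\|R\|_F^2}{10p}\le-\frac1{40p}.$$
The process stops after polynomially many steps. Each factor $I-E$ has entries of $O(\log 2p)$ bits with a common denominator, so all numbers have polynomial length. ■

**Proof (of Lemma 3.5).** For any sets U and S, submodularity gives
$$\rho(U\cap S)+\rho(U\cup S)\le\rho(U)+\rho(S).$$
Since $U\setminus S=(U\cup S)\cap\bar S$, it also gives $\rho(U\setminus S)\le\rho(U\cup S)+\rho(S)$. Hence
$$\rho(U\cap S)+\rho(U\setminus S)\le\rho(U)+2\rho(S).$$

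Let $\mu_i$ be the mean of $\rho$ over unions of cells of the first i cuts, so that $\mu_0=0$. A uniform such union has the form $(U\cap S_i)\cup(V\setminus S_i)$, where U and V are independent uniform unions for the first $i-1$ cuts. As U and V have the same law, subadditivity and the last display give $\mu_i\le\mu_{i-1}+2\rho(S_i)$.

Finally, symmetry and submodularity give
$$\rho(U\triangle V)\le\rho(U\setminus V)+\rho(V\setminus U)\le\rho(U)+\rho(V).$$
Any fixed union S equals $U\triangle(U\triangle S)$, and both terms are uniform when U is. So $\rho(S)\le2\mu_t\le4\sum_i\rho(S_i)$. ■
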